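\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathfrak S}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A_{\neg\psi}}
\newcommand{\x}{\mathbf x}
\newcommand{\always}{\mathsf G\,}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Init}{Init}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Barrier Certificates for Robust HyperLTL]{Polynomial Barrier Certificates Characterize Robust HyperLTL Satisfaction for Compact Continuous Systems}
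\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hyperproperties such as opacity compare several runs of one system. Anand, Murali, Trivedi and Zamani gave a sufficient condition for a discrete-time system to satisfy a HyperLTL formula, based on one common augmented barrier certificate. We introduce \emph{guided} augmented barrier certificates, which give a strictly weaker sufficient condition, and we prove a converse. Suppose that the dynamics are continuous, the state, initial and input sets are compact, and the state set has no isolated points. Then a HyperLTL formula, with any quantifier prefix and any LTL body, has a polynomial guided certificate if and only if it holds robustly. Here robustness means tolerance of small, possibly discontinuous, perturbations chosen afresh at each quantifier. Tolerance $\varepsilon$ requires only degree $O(1/\varepsilon)$, and this order is optimal. For semialgebraic state sets and regular semialgebraic labelings, unrestricted initial states, and input sets without isolated points, there is an open dense set of dynamics on which every true formula has a polynomial certificate. For polynomial systems we obtain a sum-of-squares characterization and a semi-decision procedure for robust satisfaction.
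\end{abstract}

\maketitle

\section{Introduction}

Many requirements on cyber-physical systems cannot be checked one execution at a time. Initial-state opacity, for instance, asks that each run from a secret state be matched by a similar-looking run from a non-secret state. Such requirements are called hyperproperties. The logic HyperLTL \cite{CFK14} expresses them by placing trace quantifiers in front of an LTL formula.

Anand, Murali, Trivedi and Zamani \cite{AMTZ21} brought barrier certificates to this setting. They work on the self-composition of the system, with one copy per quantifier. Their main theorem says that the formula holds if a single \emph{augmented barrier certificate} (ABC) blocks a pair of consecutive transitions on every lasso of a B\"uchi automaton for the negated body. This condition is far from necessary. One function must serve all lassos, and the existential traces must be produced without knowing the future of the traces quantified before them. They relax the first restriction for the $\forall^*\exists^*$ fragment and leave its removal for general prefixes to future work. We remove both restrictions and determine exactly what the resulting polynomial certificates can prove.

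\medskip\noindent\textbf{Contributions.}
A \emph{guided augmented barrier certificate} (GABC) is a finite family of functions on the same self-composition. Each existential copy is steered by a \emph{guide}, a B\"uchi automaton that accepts every word and whose accepting run predicts the behavior of the earlier copies. We prove the following.
\begin{enumerate}
\item GABCs are sound for every system and every HyperLTL formula, and one exists whenever the main theorem of \cite{AMTZ21} applies (Theorem~\ref{thm:main}(a)). They also prove an opacity property for which no finite lookahead suffices (Section~\ref{sec:case}).
\item For continuous dynamics on compact sets, with no isolated states, a polynomial GABC exists \emph{if and only if} the formula holds robustly in the sense of Definition~\ref{def:robust} (Theorem~\ref{thm:main}(b)). Degree $O(1/\varepsilon)$ suffices for tolerance $\varepsilon$, with a constant depending only on the dimension of the self-composition and the diameter of the state set. This order is optimal (Proposition~\ref{prop:degree}).
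\item Suppose also that the state set is semialgebraic, every state is initial, the input set has no isolated points, and each label region is semialgebraic and lies in the closure of its interior. Then, for an open dense set of dynamics in the uniform norm, \emph{every true HyperLTL formula} has a polynomial GABC (Theorem~\ref{thm:generic}).
\item For polynomial dynamics and semialgebraic data as in (2), robust satisfaction is equivalent to a sum-of-squares condition. With rational coefficients it is semi-decidable, and on the set in (3) HyperLTL verification is decidable (Section~\ref{sec:sos}).
\end{enumerate}
The number of functions in a certificate can be very large, and we make no claim of efficiency; see Section~\ref{sec:discussion}. The proofs are collected in the Appendix.

\medskip\noindent\textbf{Related Literature.}
For properties of single traces, lasso cutting has been superseded by closure certificates \cite{MTZ24}, co-B\"uchi barrier certificates \cite{MTZ23}, and vector versions of such certificates \cite{OMZ26}. We take from \cite{MTZ23}, and ultimately from bounded synthesis, the idea of indexing barriers by a count of accepting visits. Converse theorems are known for robust safety \cite{Rat18} and, recently, for temporal specifications of stochastic differential equations \cite{KMMS26}. Liu \cite{Liu18} showed that finite abstractions are complete for robust linear-time control. All of these concern one trace at a time. The certificates of \cite{CZC26} address observational hyperproperties of stochastic systems over finite horizons. We also recall closure certificates being suggested as a lookahead device in a sufficient condition for HyperLTL. We cannot supply a reference, and we claim no priority for combining lookahead with certificates.

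For finite-state systems, prophecies make game-based verification complete. Beutner and Finkbeiner \cite{BF22} proved this for $\forall^*\exists^*$ formulas, and Winter and Zimmermann \cite{WZ25} for all prefixes; see also \cite{BF25}. The paper \cite{WZ25} is the closest logical precedent, and our guides are a form of its Skolem functions with regular lookahead. Eliminating a quantifier that is resolved by a game also occurs in model checking for HyperATL$^*$ \cite{BF21}. For infinite-state programs, \cite{ISV24} encodes a game semantics for $\forall^*\exists^*$ safety properties into Horn clauses. Our genericity argument is in the spirit of work on tolerance stability \cite{Tak71} and generic shadowing \cite{PP99}. To our knowledge, neither an exact characterization by polynomial certificates nor generic completeness was known for HyperLTL with quantifier alternation over continuous state sets.

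\section{Problem Definition}

For a tuple $\tilde x=(x_1,\dots,x_p)$, the prefixes of length $j$ and $j-1$ are $x_{\le j}$ and $x_{<j}$. An empty Cartesian product is a single point. Vectors carry the Euclidean norm, and tuples of vectors carry the maximum of the norms of their entries. If $X$ is the state set and $A\subseteq X^j$, put
\[
N_\varepsilon(A)=\{x\in X^j : \|x-a\|\le\varepsilon \text{ for some } a\in A\}.
\]
Two sequences are \emph{$\varepsilon$-close} if they are within distance $\varepsilon$ at every time.

\subsection{Discrete-Time Uncertain Dynamical Systems}
A system $\Ss=(X,X_0,W,f)$ consists of nonempty sets $X_0\subseteq X\subseteq\R^n$ and $W\subseteq\R^m$ and a map $f:X\times W\to X$. A \emph{run} is a sequence $\x$ with $\x(0)\in X_0$ and $\x(t+1)=f(\x(t),w(t))$ for some inputs $w(t)\in W$. The setting of \cite{AMTZ21} is $X_0=X$. The map $f^p:X^p\times W^p\to X^p$ applies $f$ to each component. The next assumption is used only where it is mentioned.

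\begin{assumption}\label{as:compact}
The sets $X$, $X_0$ and $W$ are compact, $X$ has no isolated points, and $f$ is continuous.
\end{assumption}

\subsection{HyperLTL Specifications}
A formula has the form $\phi=\mu_1\pi_1\dots\mu_p\pi_p\,\psi$, where $\mu_j\in\{\forall,\exists\}$ and $\psi$ is an LTL formula over a finite alphabet $\Sigma_1\times\dots\times\Sigma_p$. Let $I_\exists=\{i:\mu_i=\exists\}$. A \emph{labeling} $L$ is a tuple of arbitrary maps $L_j:X^j\to\Sigma_j$. We write $(\Ss,L)\models\phi$ if
\[
\mu_1\x_1\dots\mu_p\x_p:\quad
\bigl(L_1(\x_{\le1}(t)),\dots,L_p(\x_{\le p}(t))\bigr)_{t\ge0}\models\psi,
\]
where the quantifiers range over runs of $\Ss$. Ordinary HyperLTL is the case $L_j(x_{\le j})=\ell(x_j)$ for a \emph{state labeling} $\ell:X\to2^{\mathsf{AP}}$, with $\mathsf{AP}$ finite. The general form also admits relational predicates such as $\|x_1-x_2\|\le\delta$. Each of these is attached to the last copy it mentions.

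\subsection{Automata and Games}
Nondeterministic B\"uchi automata (NBAs) may have several initial states. We fix an NBA $\A$ for $\neg\psi$, and we use two standard facts \cite{GTW02}.
\begin{enumerate}
\item[(F1)] NBAs, nondeterministic parity automata and deterministic parity automata recognize the same class, the $\omega$-regular languages. It contains the LTL-definable languages and is closed under Boolean operations and under images and preimages of letter-to-letter maps.
\item[(F2)] In a parity game with finitely many priorities on a countable graph, from each vertex one of the players has a positional winning strategy.
\end{enumerate}

\subsection{Robust HyperLTL Verification Problem}
An \emph{$\varepsilon$-perturbation} of $\Ss$ is a system $(X,X_0',W,f')$ with
\[
X_0'\subseteq N_\varepsilon(X_0),\qquad X_0\subseteq N_\varepsilon(X_0'),\qquad \sup\|f'-f\|\le\varepsilon .
\]
The map $f'$ need not be continuous, so rounding is one example. An $\varepsilon$-perturbation of $L_j$ is a map $L_j':X^j\to\Sigma_j$ such that $L_j'(x)=\sigma$ implies $x\in N_\varepsilon(L_j^{-1}(\sigma))$.

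\begin{definition}[Robust satisfaction]\label{def:robust}
The \emph{$\varepsilon$-game} between Eloise and Abelard has stages $j=1,\dots,p$. At stage $j$, Abelard announces $\varepsilon$-perturbations $\Ss_j$ of $\Ss$ and $L_j'$ of $L_j$. Then a complete run $\x_j$ of $\Ss_j$ is chosen, by Eloise if $j\in I_\exists$ and by Abelard otherwise. Eloise wins if the word $(L_1'(\x_{\le1}(t)),\dots,L_p'(\x_{\le p}(t)))_{t\ge0}$ satisfies $\psi$. The formula \emph{holds $\varepsilon$-robustly} if she has a winning strategy. It \emph{holds robustly} if this is so for some $\varepsilon>0$.
\end{definition}

Decreasing $\varepsilon$ only restricts Abelard, and Eloise wins the $0$-game exactly when $(\Ss,L)\models\phi$. She sees the earlier runs in their entirety, so no causality is imposed on her.

\begin{problem}
Find barrier-type conditions on $X^p$ that imply $(\Ss,L)\models\phi$ and that, under Assumption~\ref{as:compact}, have a polynomial solution exactly when $\phi$ holds robustly.
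\end{problem}

\section{Guided Augmented Barrier Certificates (GABCs)}

A certificate has two parts. A witness scheme tells Eloise how to build her runs, and a family of barrier functions shows that these runs cannot violate $\psi$.

\subsection{Witness Schemes}

\begin{definition}\label{def:scheme}
A \emph{witness scheme} specifies, for each $j\le p$, a finite set $O_j$ of \emph{observations}. Each $o\in O_j$ has a region $P_o\subseteq X^j$ and a letter $\lab(o)\in\Sigma_j$. Every $x\in X^j$ must lie in $P_o$ for some $o\in O_j$ with $\lab(o)=L_j(x)$. Write $O_{\le j}=O_1\times\dots\times O_j$ and $O_{<j}=O_{\le j-1}$. For each $i\in I_\exists$ the scheme also specifies:
\begin{itemize}
\item a \emph{guide}, which is an NBA over $O_{<i}$ that accepts every word;
\item a \emph{memory}, which is a complete deterministic finite automaton over $O_{\le i}$ with no acceptance condition;
\item an \emph{initialization} $\iota_i:X^{i-1}\to X_0$ for each initial guide state;
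\item a \emph{feedback} $\kappa_i:X^i\times W^{i-1}\to W$ for each triple consisting of a guide state, a memory state and a letter of $O_{\le i}$.
\end{itemize}
\end{definition}

Whether a guide accepts every word is a decidable question that does not involve the dynamics. Its accepting run may depend on the whole future of copies $1,\dots,i-1$. Nothing attached to copy $i$ depends on a later copy.

Let $\mathcal P$ be the product NBA over $O_{\le p}$ of all guides, all memories, and $\A$, which reads the letters $\lab(o_j)$. With the usual round-robin counter, a run of $\mathcal P$ is accepting exactly when its components in $\A$ and in all guides are accepting. We arrange the counter so that accepting states of $\mathcal P$ have an accepting $\A$-component. States of $\mathcal P$ are called \emph{modes}. Put $\acc(z)=1$ for accepting modes and $\acc(z)=0$ otherwise.

An initial mode $z$ selects maps $\iota_i^z$. A mode $z$ and a letter $o=(o_1,\dots,o_p)$ select maps $\kappa_i^{z,o}$. Define
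\begin{align*}
\Init(z)&=\{\tilde x\in X_0^p: x_i=\iota_i^z(x_{<i})\text{ for } i\in I_\exists\},\\
\Step(z,o)&=\{(\tilde x,\tilde w)\in X^p\times W^p: x_{\le j}\in P_{o_j}\text{ for } j\le p,\\
&\hspace{12em} w_i=\kappa_i^{z,o}(x_{\le i},w_{<i})\text{ for } i\in I_\exists\}.
\end{align*}

\subsection{Soundness and Completeness}

\begin{definition}[GABC]\label{def:gabc}
A \emph{guided augmented barrier certificate} for $(\Ss,L,\phi)$ consists of a witness scheme, an integer $K\ge1$, and functions $\B_{z,k}:X^p\to\R$, for modes $z$ and $0\le k\le K$, such that
\begin{align}
\B_{z,K}(\tilde x)&<0 &&\text{for initial $z$ and }\tilde x\in\Init(z),\label{eq:c1}\\
\B_{z,0}(\tilde x)&>0 &&\text{for all $z$ and }\tilde x\in X^p,\label{eq:c2}
\end{align}
and, for all transitions $(z,o,z')$ of $\mathcal P$, all $(\tilde x,\tilde w)\in\Step(z,o)$ and $1\le k\le K$,
\begin{equation}\label{eq:c3}
\B_{z,k}(\tilde x)\le0\ \Longrightarrow\ \B_{z',k-\acc(z)}(f^p(\tilde x,\tilde w))<0 .
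\end{equation}
The GABC is \emph{continuous} if all regions $P_o$ are closed and all maps $\iota_i,\kappa_i,\B_{z,k}$ are continuous. It is \emph{polynomial} if, in addition, these maps are polynomial. Its \emph{degree} is then the largest of their degrees.
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
If a GABC exists, then $(\Ss,L)\models\phi$. If it is continuous and Assumption~\ref{as:compact} holds, then $\phi$ holds robustly.
\end{lemma}

We next recall the hypothesis of the main theorem of \cite{AMTZ21}. A \emph{lasso} of $\A$ is a simple path from an initial state to an accepting state, followed by a simple cycle through that state. A \emph{common ABC} is a function $\B:X^p\to\R$ with two properties. First,
\begin{equation}\label{eq:abc}
\forall x_1\,\mu_1w_1\cdots\forall x_p\,\mu_pw_p:\quad \B(f^p(\tilde x,\tilde w))\le\B(\tilde x).
\end{equation}
Second, every lasso has two consecutive edges such that $\B\le0$ at all $\tilde x$ whose label enables the first, and $\B>0$ at all $\tilde x$ whose label enables the second.

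\begin{lemma}[Common ABCs are a special case]\label{lem:abc}
If a common ABC exists, then a GABC with one-state guides and memories exists.
\end{lemma}

\begin{lemma}[Converse]\label{lem:converse}
Under Assumption~\ref{as:compact}, let $\phi$ hold $\varepsilon$-robustly, with $\varepsilon>0$. Then there is a polynomial GABC of degree at most $\lceil c_{np}\diam(X)/\varepsilon\rceil$, where $c_{np}$ depends only on $np$. Its initializations and feedbacks are constant maps. For some finite $Y\subseteq X$ and some $\eta>0$, its observations are
\begin{equation}\label{eq:obs}
O_j=Y\times\Sigma_j,\quad \lab(y,\sigma)=\sigma,\quad
P_{(y,\sigma)}=\{x\in\cl L_j^{-1}(\sigma):\|x_j-y\|\le\eta\}.
\end{equation}
\end{lemma}

The proof replaces each existential quantifier by a game in which Eloise knows the whole future of the earlier copies but learns her own rounding errors one step at a time. The key point is that a winning strategy for the rounding errors can be compiled into an ordinary time-invariant perturbation, by storing the history of the game in small displacements of the state. Robustness therefore makes Eloise the winner, and her strategies yield the guides.

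Together, the three lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $\Ss$ be a system, $L$ a labeling, and $\phi$ any HyperLTL formula.
\begin{enumerate}
\item[(a)] A common ABC yields a GABC, and any GABC proves $(\Ss,L)\models\phi$.
\item[(b)] Under Assumption~\ref{as:compact}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ holds robustly;
\item[(ii)] a continuous GABC exists;
\item[(iii)] a polynomial GABC exists.
\end{enumerate}
If $\phi$ holds $\varepsilon$-robustly with $\varepsilon>0$, then degree $\lceil c_{np}\diam(X)/\varepsilon\rceil$ suffices in \textup{(iii)}.
\end{enumerate}
\end{theorem}

The degree bound does not involve $\psi$, the pattern of the quantifiers, or the modulus of continuity of $f$. Its dependence on $\varepsilon$ cannot be improved.

\begin{proposition}\label{prop:degree}
For each $N\ge1$ there are a continuous piecewise affine system on $[0,1]$ and a state labeling for which $\forall\pi\,(a_\pi\to\always\neg b_\pi)$ holds $\frac1{9N}$-robustly, while every polynomial GABC has degree at least $N$.
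\end{proposition}

\subsection{Systems for Which Robustness Is Automatic}

Give the space $C(X\times W,X)$ of continuous dynamics the uniform metric, and write $\Ss_f$ for the system with dynamics $f$.

\begin{theorem}[Generic exact completeness]\label{thm:generic}
Let $X$ be compact and semialgebraic, let $W$ be compact, let neither have isolated points, and let $X_0=X$. Let $\ell$ be a state labeling such that each set $\ell^{-1}(\sigma)$ is semialgebraic and lies in the closure of its interior relative to $X$. There is an open dense set $\mathcal U\subseteq C(X\times W,X)$ such that, for all $f\in\mathcal U$ and all HyperLTL formulas $\phi$,
\[
(\Ss_f,\ell)\models\phi\quad\Longleftrightarrow\quad(\Ss_f,\ell,\phi)\text{ has a polynomial GABC}.
\]
\end{theorem}

For relational or irregular labelings, it is often enough to have slack in the predicates alone. Say that $\phi$ \emph{holds with margin $\gamma$} if the following is true, with the quantifiers $\mu_1\x_1\dots\mu_p\x_p$ ranging over unperturbed runs: every word $(\sigma_1(t),\dots,\sigma_p(t))_t$ with $\x_{\le j}(t)\in N_\gamma(L_j^{-1}(\sigma_j(t)))$ for all $j,t$ satisfies $\psi$.

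Call $\Ss$ \emph{tolerance stable} if for every $\gamma>0$ there is $\varepsilon>0$ such that, for any two $\varepsilon$-perturbations of $\Ss$, each run of the first is $\gamma$-close to a run of the second.

\begin{proposition}\label{prop:margin}
Under Assumption~\ref{as:compact}, if $\Ss$ is tolerance stable, then for every labeling each formula that holds with a positive margin has a polynomial GABC. Tolerance stability holds if $\|f(x,w)-f(y,w)\|\le\lambda\|x-y\|$ for a fixed $\lambda<1$ and all $x,y,w$. For $X,X_0,W$ as in Theorem~\ref{thm:generic}, it holds for a residual set of $f$.
\end{proposition}

\section{GABCs via Sum-of-Squares Programming}\label{sec:sos}

\begin{assumption}\label{as:poly}
Assumption~\ref{as:compact} holds, $f$ is polynomial, and $X$, $X_0$, $W$ and all sets $L_j^{-1}(\sigma)$ are semialgebraic.
\end{assumption}

Call a witness scheme \emph{algebraic} if its regions are closed and semialgebraic and its maps are polynomial. Then the sets $\Init(z)$, $X^p$ and $\Step(z,o)$ are compact and semialgebraic. Each is therefore a finite union of \emph{pieces} $\{g\ge0\}$, where $g$ is a vector of polynomials \cite[Theorem~2.7.2]{BCR98}. We add to each $g$ a redundant constraint describing a large Euclidean ball.

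\begin{lemma}\label{lem:sos}
Under Assumption~\ref{as:poly}, $\phi$ holds robustly if and only if there are an algebraic witness scheme, $K\ge1$, polynomials $\B_{z,k}$ and $\tau>0$ such that the following are sums of squares:
\begin{align*}
&-\B_{z,K}-\tau-\lambda^{T}g &&\text{for each piece of }\Init(z),\\
&\phantom{-}\B_{z,0}-\tau-\lambda^{T}g &&\text{for each piece of }X^p,\\
&-\B_{z',k-\acc(z)}\circ f^p+\lambda_0\B_{z,k}-\tau-\lambda^{T}g &&\text{for each piece of }\Step(z,o).
\end{align*}
The indices range as in Definition~\ref{def:gabc}, and each expression has its own sum-of-squares multipliers $\lambda,\lambda_0$.
\end{lemma}

Once the scheme, $K$, the degrees and the multipliers $\lambda_0$ are fixed, this is a semidefinite program. The joint search is not convex, but it can be carried out effectively.

\begin{corollary}\label{cor:decide}
Consider instances that satisfy Assumption~\ref{as:poly} and are given with rational coefficients. There is an algorithm that halts exactly on those in which $\phi$ holds robustly, and then returns a polynomial GABC. There is also an algorithm that decides $(\Ss_f,\ell)\models\phi$ for every $\phi$, provided that the hypotheses of Theorem~\ref{thm:generic} hold and $f\in\mathcal U$.
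\end{corollary}

\section{Case Study}\label{sec:case}

We verify approximate initial-state opacity of a bistable system with hidden coordinate $s$ and observed coordinate $v$. Let $(s,v)\in X=X_0=[-1,1]^2$, let $(u,r)\in W=[-\frac14,\frac14]\times[0,1]$, and let
\[
s^+=s+\tfrac14(1-s^2)(s+u),\qquad v^+=sr .
\]
The identities $1\mp s^+=(1\mp s)\bigl(1\mp\frac14(1\pm s)(s+u)\bigr)$ show that $X$ is invariant. For $d\in\{-1,1\}$ and $\frac14<c<1$ we have
\begin{equation}\label{eq:trap}
ds\ge c\ \Longrightarrow\ ds^+>c .
\end{equation}
Let $\mathit{sec}_j$ mean $|s_j|\le\frac12$, and let $\mathit{close}$ mean $|v_1-v_2|\le\frac12$. The specification is
\[
\phi=\forall\pi_1\exists\pi_2\ \bigl(\mathit{sec}_1\to(\neg\mathit{sec}_2\wedge\always\mathit{close})\bigr).
\]

\subsection{No Finite Lookahead Suffices}
Let Abelard remain at $(0,0)$ using $u=0$. Suppose Eloise commits to the sign $d$ of $s_2(0)$ after seeing some finite part of his run. She needs $ds_2(0)>\frac12$, so \eqref{eq:trap} gives $dv_2(t)\ge0$ for all $t\ge1$. Abelard now switches permanently to $(u,r)=(-d/4,1)$. Then $-ds_1$ increases to $1$, so $dv_1\to-1$ and $\mathit{close}$ eventually fails.

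Thus no strategy with finite lookahead wins. In particular there is no common ABC, because the one-state guide of Lemma~\ref{lem:abc} would give a strategy with no lookahead.

\subsection{A Certificate with a Four-State Guide}
An observation of copy 1 is a pair $(b,\sigma)$. Its region consists of the points of $\cl L_1^{-1}(\sigma)$ with $s_1\in J_b$, where $J_{-1}=[-1,-\frac13]$, $J_0=[-\frac13,\frac13]$ and $J_1=[\frac13,1]$. The observations of copy 2 are its labels, and their regions are the closures of the label regions.

The guide has states $(d,e)\in\{-1,1\}\times\{0,1\}$. All are accepting, and those with $e=0$ are initial. State $(d,0)$ loops on $b=0$, moves to $(d,1)$ on $b=d$, and has no transition on $b=-d$. State $(d,1)$ loops on all letters. Every word is accepted: take $d$ to be its first nonzero $b$, if there is one. The memory is trivial, the initialization is $(s_2,v_2)=(d,v_1)$, and the feedback is $(u_2,r_2)=(0,(s_1r_1)^2)$.

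The automaton $\A$ has an initial state $q_0$, a waiting state $q_1$ and an accepting sink $q_f$. It moves from $q_0$ to $q_1$ on $\mathit{sec}_1$ and may remain there. It enters $q_f$ from $q_0$ on $\mathit{sec}_1\wedge(\mathit{sec}_2\vee\neg\mathit{close})$, and from $q_1$ on $\neg\mathit{close}$. Take $K=1$ and $\B_{z,0}=1$. Put $\B_{z,1}=1$ in modes containing $q_f$. In the other modes put
\[
\B_{z,1}=\max\{\tfrac34-ds_2,\ |v_1-v_2|-\tfrac9{20},\ \beta_e\},\qquad \beta_0=-1,\quad\beta_1=\tfrac13-ds_1 .
\]

Conditions \eqref{eq:c1} and \eqref{eq:c2} are immediate. For \eqref{eq:c3}, suppose $\B_{z,1}\le0$. Then $|s_2|\ge\frac34$ and $|v_1-v_2|\le\frac9{20}$, so no transition into $q_f$ is enabled. Every enabled transition has $ds_1\ge-\frac13$, and one that leads to $e=1$ has $ds_1\ge\frac13$. By \eqref{eq:trap}, the first and third terms of the maximum are negative after the step. For the second term, put $y=ds_1r_1\in[-\frac13,1]$. Since $\frac34\le ds_2\le1$,
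\[
d(v_1^+-v_2^+)=y-(ds_2)y^2\in[-\tfrac49,\tfrac13],
\]
and $\frac49<\frac9{20}$. So this is a continuous GABC. By Theorem~\ref{thm:main}, $\phi$ holds robustly and also has a polynomial GABC.

\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Limits of the Results}
The degree bound is small, but our construction determinizes automata repeatedly and gives no elementary bound on the number of modes. Some cost of this kind is unavoidable. Given a finite Kripke structure, represent state $j$ by the interval $[j,j+\frac12]$, and let finitely many inputs select successors through locally constant maps. A formula then holds $\frac14$-robustly if and only if it holds in the Kripke structure. Finite-state HyperLTL model checking is non-elementary \cite{FRS15}. Hence no sound certificate format with elementary-time checking has certificates of elementary size for all of these robust instances.

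Theorem~\ref{thm:generic} fails if the hypothesis on $W$ is simply dropped. Let $W$ be a point, let $X=[0,1]$, and let $a$ label $[0,\frac12)$. Suppose that $f$ maps a closed interval in $(0,\frac12)$ onto $[0,1]$, and likewise one in $(\frac12,1)$. Every nearby continuous map sends each of these intervals over both, so it generates all words over $\{a,\neg a\}$. For such a map, the valid formula $\forall\pi_1\exists\pi_2\always(a_{\pi_1}\leftrightarrow a_{\pi_2})$ is not robust. Indeed, Abelard can fix in advance a finite initial set for stage 2, and open with a trace that none of its finitely many runs produces.

\subsection{Conclusion}
Guided certificates extend the theorem of \cite{AMTZ21} without enlarging the continuous state space. Under Assumption~\ref{as:compact}, their polynomial versions prove exactly the robustly true HyperLTL formulas. In the setting of Theorem~\ref{thm:generic}, they prove all true formulas for an open dense set of dynamics. The converse proof uses a fine grid, while the case study needs only three intervals. Finding small guides automatically is the main practical question left open.

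\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sound}}
Say that a GABC \emph{tolerates} $\varepsilon\ge0$ if it has the following two properties.
\begin{enumerate}
\item[(T1)] Let $z$ be initial. Suppose that $\tilde x\in X^p$ has $x_j\in N_\varepsilon(X_0)$ for all $j$, and $\|x_i-\iota_i^z(x_{<i})\|\le\varepsilon$ for $i\in I_\exists$. Then $\B_{z,K}(\tilde x)<0$.
\item[(T2)] Let $(z,o,z')$ be a transition and let $k\ge1$. Suppose that $x_{\le j}\in N_\varepsilon(P_{o_j})$ for all $j$, that $\tilde w\in W^p$ has $w_i=\kappa_i^{z,o}(x_{\le i},w_{<i})$ for $i\in I_\exists$, and that $\tilde x'\in X^p$ is within $\varepsilon$ of $f^p(\tilde x,\tilde w)$. If $\B_{z,k}(\tilde x)\le0$, then $\B_{z',k-\acc(z)}(\tilde x')<0$.
\end{enumerate}
Every GABC tolerates $0$. Under Assumption~\ref{as:compact}, a continuous GABC tolerates some $\varepsilon>0$. Otherwise, take violations for a sequence of values $\varepsilon\to0$. Pass to a subsequence along which the violated property and all discrete data are constant and the points converge. A violation consists of equalities and non-strict inequalities between continuous functions, and $X_0$ and the regions are closed. So the limit violates \eqref{eq:c1} or \eqref{eq:c3}.

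It remains to show that Eloise wins the $\varepsilon$-game whenever a GABC tolerates $\varepsilon$. With each run $\x_j$ she records an input sequence $w_j$ that generates it in $\Ss_j$. She also records observations $o_j(t)$ satisfying
\begin{equation}\label{eq:read}
\lab(o_j(t))=L_j'(\x_{\le j}(t)),\qquad \x_{\le j}(t)\in N_\varepsilon(P_{o_j(t)}).
\end{equation}
Such an observation exists by the definition of $L_j'$ and the covering requirement in Definition~\ref{def:scheme}. It can be chosen knowing only $\x_{\le j}(t)$. At universal stages she makes these choices arbitrarily.

At stage $i\in I_\exists$ the whole word $o_{<i}$ is already fixed. Eloise selects an accepting run of guide $i$ on it. She picks an initial state of $\Ss_i$ within $\varepsilon$ of the value of the corresponding initialization, which is possible because that value lies in $X_0$. Then, for $t=0,1,\dots$, she chooses $o_i(t)$ as in \eqref{eq:read}, computes $w_i(t)$ from the current feedback, applies it in $\Ss_i$, and updates the memory. This uses nothing from later stages.

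Suppose the final word violates $\psi$. An accepting run of $\A$ on it combines with the guide and memory runs into an accepting run $z(0)z(1)\cdots$ of $\mathcal P$. Put $k(0)=K$ and $k(t+1)=k(t)-\acc(z(t))$. By (T1), (T2) and \eqref{eq:c2}, induction gives $\B_{z(t),k(t)}(\x_{\le p}(t))<0$ and $k(t)\ge1$ for all $t$. But $k(t)$ decreases infinitely often, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:abc}}
Take $O_j=\Sigma_j$ with $P_\sigma=L_j^{-1}(\sigma)$, one-state guides and memories, and arbitrary constant initializations. As feedbacks take Skolem functions for \eqref{eq:abc}.

An \emph{execution} is a sequence $(z_t,\tilde x_t)_{t\le T}$ with $z_0$ initial and $\tilde x_0\in\Init(z_0)$, in which each step uses a transition $(z_t,o,z_{t+1})$ and has $\tilde x_{t+1}=f^p(\tilde x_t,\tilde w)$ for some $(\tilde x_t,\tilde w)\in\Step(z_t,o)$. Its \emph{weight} is $\sum_{t<T}\acc(z_t)$. The common ABC $\B$ is non-increasing along executions.

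We claim that the weights are bounded. If not, some execution has an $\A$-component that returns to an accepting state $q$ more times than there are simple cycles through $q$. Erase loops from the segment before the first visit to $q$ and from each segment between successive visits. Two of the resulting simple cycles coincide. Thus the edges of a lasso, with its cycle traversed twice, occur in order along the execution. The pair of edges provided for this lasso gives times $t<t'$ with $\B(\tilde x_t)\le0<\B(\tilde x_{t'})$. This contradicts monotonicity.

Let $K$ exceed all weights. Put $\B_{z,k}(\tilde x)=-1$ if an execution of weight $K-k$ ends in $(z,\tilde x)$, and $\B_{z,k}(\tilde x)=1$ otherwise. Executions of length zero give \eqref{eq:c1}, the choice of $K$ gives \eqref{eq:c2}, and extending an execution by one step gives \eqref{eq:c3}. \qed

\subsection{Proof of Lemma~\ref{lem:converse}}
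Put $\delta=\varepsilon/6$. By uniform continuity, choose $0<\eta\le\delta$ such that
\begin{equation}\label{eq:uc}
\|x-y\|\le\eta,\ \|w-u\|\le\eta\ \Longrightarrow\ \|f(x,w)-f(y,u)\|\le\delta .
\end{equation}
Choose finite $\eta$-nets $Y\subseteq X$, $Y_0\subseteq X_0$ and $U\subseteq W$ of these three sets. For $w\in W$, let $[w]$ be a nearest point of $U$. Put $C=Y_0\cup f(Y\times U)$. Define the observations by \eqref{eq:obs}. Their regions are closed and satisfy the covering requirement.

Let $\alpha$ be an infinite word over $O_{<i}$, with $Y$-components $y_{<i}(t)$. A \emph{play over $\alpha$} consists of points $c(t)\in C$, observations $o(t)=(y_i(t),\sigma(t))\in O_i$ and inputs $u(t)\in U$ such that $c(0)\in Y_0$ and, for all $t$,
\begin{equation}\label{eq:play}
\begin{gathered}
\|y_i(t)-c(t)\|\le4\delta,\qquad y_{\le i}(t)\in N_{2\delta}(L_i^{-1}(\sigma(t))),\\
c(t+1)=f(y_i(t),u(t)).
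\end{gathered}
\end{equation}
For every $c(t)$ some observation satisfies the first line. We write $\alpha\otimes o$ for the resulting word over $O_{\le i}$.

Define languages $R_i\subseteq(O_{\le i})^\omega$ by descending induction.
\begin{itemize}
\item $R_p$ consists of the words whose label components satisfy $\psi$.
\item If $\mu_i=\forall$, then $\alpha\in R_{i-1}$ when every play over $\alpha$ has $\alpha\otimes o\in R_i$.
\item If $\mu_i=\exists$, then $\alpha\in R_{i-1}$ when Eloise has a winning strategy in the following game $G_i(\alpha)$. She chooses $c(0)$. In round $t$, Abelard chooses $o(t)$ subject to \eqref{eq:play}, and then she chooses $u(t)$. She wins if $\alpha\otimes o\in R_i$.
\end{itemize}

\medskip\noindent\emph{Step 1: the languages are $\omega$-regular and yield a witness scheme.}
By (F1), $R_p$ is $\omega$-regular. Suppose that $R_i$ is recognized by a deterministic parity automaton with state set $M_i$. If $\mu_i=\forall$, the complement of $R_{i-1}$ is recognized by an automaton that guesses a play and checks that $M_i$ rejects. So $R_{i-1}$ is $\omega$-regular.

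Let $\mu_i=\exists$. Then $G_i(\alpha)$ is a parity game with a start vertex, Abelard vertices $(t,m,c)$ and Eloise vertices $(t,m,o)$. Here $m\in M_i$ is the state reached after $t$ letters, and it determines the priority. By (F2) the game is determined, and if Eloise wins, she wins positionally.

Let $\Theta=Y_0\times U^{M_i\times O_i}$. A positional strategy for Eloise is described by a word $\theta\in\Theta^\omega$. The first component of $\theta(0)$ is $c(0)$, and the second component of $\theta(t)$ is her table of moves in round $t$. Let $V_i$ be the set of pairs $(\alpha,\theta)$ such that all plays over $\alpha$ that follow $\theta$ have $\alpha\otimes o\in R_i$. Its complement is again recognized by guessing a play. So $V_i$ is $\omega$-regular, and so is its projection $R_{i-1}$.

Take an NBA $\mathcal N_i$ over $O_{<i}\times\Theta$ for
\[
\{(\alpha,\theta):\alpha\notin R_{i-1}\text{ or }(\alpha,\theta)\in V_i\}.
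\]
Guide $i$ has states $(q,\vartheta)$, where $q$ is a state of $\mathcal N_i$ and $\vartheta\in\Theta$. Such a state is initial, or accepting, when $q$ is. On a letter $a$ the guide may move from $(q,\vartheta)$ to $(q',\vartheta')$, for any $\vartheta'$, whenever $(q,(a,\vartheta),q')$ is a transition of $\mathcal N_i$. Every $\alpha$ has a $\theta$ with $(\alpha,\theta)$ accepted by $\mathcal N_i$, so the guide accepts every word.

The memory is $M_i$. In guide state $(q,\vartheta)$ with $\vartheta=(\xi,T)$, the initialization is the constant $\xi$. The feedback for memory state $m$ and letter $o_{\le i}$ is the constant $T(m,o_i)$.

\medskip\noindent\emph{Step 2: $R_0$ contains the unique word over the one-letter alphabet.}
Say that a position of the $\varepsilon$-game after stage $i$ \emph{matches} $\beta\in(O_{\le i})^\omega$ if, for each $j\le i$, the run $\x_j$ is $\eta$-close to the $j$th $Y$-component of $\beta$ and the word $(L_j'(\x_{\le j}(t)))_t$ is its $j$th label component. We prove, by descending induction on $i$, that Abelard wins from every position that matches a word outside $R_i$. The case $i=0$ proves the claim, since Eloise wins the $\varepsilon$-game.

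The case $i=p$ is the definition of $R_p$. Consider a position after stage $i-1$ that matches $\alpha\notin R_{i-1}$. Because $X$ has no isolated points, each set $N_\eta(\{y\})$ is infinite. Hence, for any countable family of points of $Y$, we can choose pairwise distinct points of $X$, one within $\eta$ of each member of the family.

Suppose $\mu_i=\exists$. By determinacy, Abelard has a winning strategy in $G_i(\alpha)$. It assigns an observation $(y(h),\sigma(h))$ to each history $h\in Y_0\times U^t$, $t\ge0$, of Eloise's moves. Choose pairwise distinct points $x(h)$ within $\eta$ of $y(h)$. Writing $h[w]$ for $h$ extended by $[w]$, define
\begin{gather*}
X_0'=\{x(\xi):\xi\in Y_0\},\qquad f'(x(h),w)=x(h[w]),\\
L_i'(\x_{<i}(t),x(h))=\sigma(h)\quad\text{for }h\in Y_0\times U^t .
\end{gather*}
Elsewhere let $f'=f$ and $L_i'=L_i$. These maps are well defined because the points $x(h)$ are distinct. We check that they are $\varepsilon$-perturbations.
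\begin{itemize}
\item We have $\|x(\xi)-\xi\|\le\eta+4\delta$, and $Y_0$ is an $\eta$-net of $X_0$. So each of $X_0,X_0'$ lies within $6\delta$ of the other.
\item Passing through $y(h[w])$ and $f(y(h),[w])$, and using \eqref{eq:play} and \eqref{eq:uc}, we get $\|x(h[w])-f(x(h),w)\|\le\eta+4\delta+\delta\le\varepsilon$.
\item The tuple $(\x_{<i}(t),x(h))$ is within $\eta$ of $(y_{<i}(t),y(h))$. So it lies in $N_{3\delta}(L_i^{-1}(\sigma(h)))$.
\end{itemize}
Abelard announces these perturbations. Every run that Eloise can choose has the form $x(h_0),x(h_1),\dots$, where the $h_t$ are the histories of a play that follows his winning strategy. The new position therefore matches a word outside $R_i$.

Suppose $\mu_i=\forall$. Take a play over $\alpha$ with $\alpha\otimes o\notin R_i$, and pairwise distinct points $x(t)$ within $\eta$ of $y_i(t)$. Put
\[
X_0'=X_0\cup\{x(0)\},\qquad f'(x(t),u(t))=x(t+1),\qquad L_i'(\x_{<i}(t),x(t))=\sigma(t),
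\]
with no other changes. The same estimates show that these are $\varepsilon$-perturbations. Abelard announces them and chooses the run $(x(t))_t$. The new position matches $\alpha\otimes o$, which completes the induction.

\medskip\noindent\emph{Step 3: a bound on accepting visits.}
Form a finite graph $H$ whose nodes are the pairs $(z,\tilde c)$ of a mode and a point of $C^p$. A node is initial if $z$ is initial and $\tilde c\in Y_0^p\cap\Init(z)$. There is an edge from $(z,\tilde c)$ to $(z',\tilde c')$, of weight $\acc(z)$, if there are a transition $(z,o,z')$, with $o_j=(y_j,\sigma_j)$, and $\tilde u\in U^p$ such that $u_i=\kappa_i^{z,o}$ for $i\in I_\exists$ and
\begin{equation}\label{eq:edge}
\|y_j-c_j\|\le4\delta,\quad y_{\le j}\in N_{2\delta}(L_j^{-1}(\sigma_j)),\quad c_j'=f(y_j,u_j)\qquad(j\le p).
\end{equation}

Suppose that an infinite path from an initial node has infinite weight. It gives an accepting run of $\mathcal P$ on a word over $O_{\le p}$. Let $\alpha_j$ be the projection of that word to $O_{\le j}$. The $j$th coordinates of the path form a play over $\alpha_{j-1}$.

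By Step 2, $\alpha_0\in R_0$. Assume $\alpha_{j-1}\in R_{j-1}$. If $\mu_j=\forall$, then $\alpha_j\in R_j$ by definition. If $\mu_j=\exists$, the accepting run of guide $j$ provides $\theta$ with $(\alpha_{j-1},\theta)\in V_j$. The play follows $\theta$, so again $\alpha_j\in R_j$. Hence $\alpha_p\in R_p$. This is impossible, because $\A$ accepts the label word of $\alpha_p$.

So no reachable cycle of $H$ has positive weight. Let $K$ be one more than the number of nodes. Then every path from an initial node has weight less than $K$.

\medskip\noindent\emph{Step 4: the polynomials.}
Let $C_{z,k}$ be the set of $\tilde c$ such that a path of weight $K-k$ leads from an initial node to $(z,\tilde c)$. If $C_{z,k}$ is empty, put $\B_{z,k}=1$. Otherwise choose a polynomial with
\[
\bigl|\B_{z,k}(\tilde x)-\bigl(\dist(\tilde x,C_{z,k})-2\delta\bigr)\bigr|<\delta\qquad\text{on }X^p .
\]
The multivariate Jackson theorem \cite{NS64} states that a $1$-Lipschitz function on a cube of side $D$ in $\R^N$ is uniformly within $b_ND/d$ of a polynomial of total degree at most $d$, where $b_N$ depends only on $N$. The distance function is $1$-Lipschitz on $\R^{np}$, and $X^p$ lies in a cube of side $\diam X$. So degree $\lceil12b_{np}\diam(X)/\varepsilon\rceil$ suffices. For all $z,k$ we obtain
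\begin{equation}\label{eq:sandwich}
\tilde x\in N_\delta(C_{z,k})\Rightarrow\B_{z,k}(\tilde x)<0,\qquad
\B_{z,k}(\tilde x)\le0\Rightarrow\tilde x\in N_{3\delta}(C_{z,k}).
\end{equation}

Condition \eqref{eq:c2} holds because $C_{z,0}$ is empty by Step 3. For \eqref{eq:c1}, let $z$ be initial and $\tilde x\in\Init(z)$. Rounding the universal coordinates of $\tilde x$ to $Y_0$ gives a point of $C_{z,K}$ within $\eta$ of $\tilde x$, and \eqref{eq:sandwich} applies.

For \eqref{eq:c3}, let $(z,o,z')$ be a transition, let $(\tilde x,\tilde w)\in\Step(z,o)$, and suppose $\B_{z,k}(\tilde x)\le0$. Choose $\tilde c\in C_{z,k}$ within $3\delta$ of $\tilde x$. Write $o_j=(y_j,\sigma_j)$, and put $u_j=[w_j]$ and $c_j'=f(y_j,u_j)$. By \eqref{eq:obs}, $\|y_j-x_j\|\le\eta$ and $x_{\le j}\in\cl L_j^{-1}(\sigma_j)$ for all $j$. So \eqref{eq:edge} holds. For $i\in I_\exists$ we have $w_i\in U$, and hence $u_i=w_i=\kappa_i^{z,o}$. Thus $H$ has an edge from $(z,\tilde c)$ to $(z',\tilde c')$, and $\tilde c'\in C_{z',k-\acc(z)}$. By \eqref{eq:uc}, $f^p(\tilde x,\tilde w)$ is within $\delta$ of $\tilde c'$. Now \eqref{eq:sandwich} gives \eqref{eq:c3}. \qed

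\subsection{Proof of Theorem~\ref{thm:main}}
Part (a) follows from Lemmas~\ref{lem:abc} and~\ref{lem:sound}. In part (b), Lemma~\ref{lem:converse} gives (i)$\Rightarrow$(iii) with the degree bound, (iii)$\Rightarrow$(ii) holds by definition, and Lemma~\ref{lem:sound} gives (ii)$\Rightarrow$(i). \qed

\subsection{Proof of Proposition~\ref{prop:degree}}
Let $X=X_0=W=[0,1]$, $\varepsilon=1/(9N)$, and $v_j=j/N$ for $0\le j\le N$. Put $f(x,w)=v_j$ when $|x-v_j|\le3\varepsilon$, and interpolate linearly in $x$. Label $N_\varepsilon(\{v_j\})$ by $\{a\}$ for even $j$ and by $\{b\}$ for odd $j$. Label all other points by $\emptyset$.

A perturbed run whose first perturbed label is $\{a\}$ starts within $2\varepsilon$ of some $v_j$ with $j$ even. It then stays within $\varepsilon$ of $v_j$ and is never labeled $\{b\}$. So the formula holds $\varepsilon$-robustly.

Consider a polynomial GABC. There are no existential copies, so the modes are the states of $\A$. Fix an accepting run $q_0q_1\cdots$ on $\{a\}\{b\}^\omega$, and let $P=\B_{q_1,K-\acc(q_0)}$. Every $v_j$ is a fixed point. For even $j$, conditions \eqref{eq:c1} and \eqref{eq:c3} give $P(v_j)<0$. For odd $j$ we must have $P(v_j)>0$, since otherwise iterating \eqref{eq:c3} along $q_1q_2\cdots$ would contradict \eqref{eq:c2}. Thus $P$ changes sign at least $N$ times. \qed

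\subsection{Proof of Theorem~\ref{thm:generic}}
We first show that any dynamics can be changed slightly so that all its small perturbations follow one finite graph.

\begin{lemma}\label{lem:graph}
Under the hypotheses of Theorem~\ref{thm:generic}, let $f\in C(X\times W,X)$ and $\theta>0$. There are a map $g\in C(X\times W,X)$ within $4\theta$ of $f$, a number $\varepsilon>0$, and a finite directed graph whose vertices are closed sets $c\subseteq X$, called cells, with labels $\ell(c)$, such that the following hold for every $\varepsilon$-perturbation $\Ss'$ of $\Ss_g$.
\begin{enumerate}
\item[(a)] Cells have diameter at most $\theta$, and each $x\in X$ lies in a cell $c$ with $\ell(c)=\ell(x)$.
\item[(b)] If $\x$ is a run of $\Ss'$ and $\x(t)\in N_\varepsilon(c_t)$ for all $t$, then $c_0c_1\cdots$ is a path.
\item[(c)] For each infinite path $c_0c_1\cdots$, some run $\x$ of $\Ss'$ satisfies $N_\varepsilon(\{\x(t)\})\subseteq c_t\cap\ell^{-1}(\ell(c_t))$ for all $t$.
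\end{enumerate}
\end{lemma}

\begin{proof}
By the triangulation theorem \cite[Theorem~9.2.1]{BCR98}, $X$ is homeomorphic to a finite simplicial complex in such a way that each label region is a union of open simplices. We take segments and convex combinations in this complex, and measure distances in $X$. The cells are the maximal closed simplices. After subdivision, we may assume that $c$ and $f(c\times\{w\})$ have diameter at most $\theta$ for all cells $c$ and all $w\in W$.

The open simplex $c^\circ$ of a cell is open in $X$, meets no other cell, and has a constant label $\ell(c)$. The union of these open simplices is dense. Each $x$ is a limit of interior points of its label region. It is therefore a limit of points of one $c^\circ$ with $\ell(c)=\ell(x)$, which gives (a).

Draw an edge $c\to c'$ if $f(c\times W)$ meets $c'$. Let $\Omega_c$ be the complement of the union of the cells that are not successors of $c$. This set is open. It contains $f(c\times W)$, and it contains $(c')^\circ$ for each successor $c'$. Fix points $v_c\in c^\circ$. We use the fact that each point of a finite complex has arbitrarily small neighborhoods that are star-shaped about it.

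For each edge $e=(c,c')$, choose $(x_e,w_e)\in c\times W$ with $f(x_e,w_e)\in c'$. Since $W$ has no isolated points, we can choose pairwise distinct inputs $u_e$ arbitrarily near the $w_e$. Choose them so that $b_e=f(v_c,u_e)$ is joined to $f(v_c,w_e)$ by a segment in $\Omega_c$ of diameter at most $\theta$. Concatenate three paths: the segment from $v_{c'}$ to $f(x_e,w_e)$, the image under $f(\cdot,w_e)$ of the segment from $x_e$ to $v_c$, and the segment from $f(v_c,w_e)$ to $b_e$. The first lies in $(c')^\circ$ except possibly for its endpoint, and the second lies in $f(c\times W)$. We obtain a path $\gamma_e:[0,1]\to\Omega_c$ from $v_{c'}$ to $b_e$, of diameter at most $3\theta$.

Let $D_e$ be the closed ball of radius $r$ about $(v_c,u_e)$ in $X\times W$. Take $r>0$ so small that these balls are disjoint, that $D_e\subseteq c^\circ\times W$, and that $f(D_e)$ lies in a neighborhood of $b_e$ which is star-shaped about $b_e$, is contained in $\Omega_c$, and has diameter at most $\theta$. For $(x,w)\in D_e$ at distance $\rho r$ from the center, put
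\[
g(x,w)=\begin{cases}
v_{c'}, & 0\le\rho\le\frac13,\\
\gamma_e(3\rho-1), & \frac13\le\rho\le\frac23,\\
(3-3\rho)\,b_e+(3\rho-2)f(x,w), & \frac23\le\rho\le1 .
\end{cases}
\]
Let $g=f$ elsewhere. Then $g$ is continuous and within $4\theta$ of $f$. Moreover $g(c\times W)\subseteq\Omega_c$ for every cell $c$.

If $c\not\to c'$, the compact sets $g(c\times W)$ and $c'$ are disjoint, so they have positive distance. By uniform continuity of $g$, property (b) holds for all sufficiently small $\varepsilon$.

Require also that $\varepsilon\le r/3$ and that $N_{2\varepsilon}(\{v_c\})\subseteq c^\circ$ for all $c$. Given a path, choose an initial state of $\Ss'$ within $\varepsilon$ of $v_{c_0}$, which is possible because $X_0=X$. At time $t$ apply the input $u_{(c_t,c_{t+1})}$. By induction $\|\x(t)-v_{c_t}\|\le\varepsilon$ for all $t$, and (c) follows.
\end{proof}

Let $\mathcal U$ be the set of $f$ for which there are $\varepsilon>0$ and a set $T$ of words with the following property. For every $\varepsilon$-perturbation $\Ss'$ of $\Ss_f$ and every sequence $(\ell_t)_t$ of $\varepsilon$-perturbations of $\ell$,
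\[
\{(\ell_t(\x(t)))_t:\x\text{ is a run of }\Ss'\}=T .
\]
If $f$ has this property with $\varepsilon$, then every continuous map within $\varepsilon/2$ of $f$ has it with $\varepsilon/2$. So $\mathcal U$ is open. The map $g$ of Lemma~\ref{lem:graph} has the property, with $T$ the set of label words of infinite paths. Indeed, (a) and (b) give the inclusion $\subseteq$, and (c) gives $\supseteq$. So $\mathcal U$ is dense.

Let $f\in\mathcal U$. Then $T$ is the trace set of $(\Ss_f,\ell)$. At stage $j$ of the $\varepsilon$-game, the maps $\ell_t=L_j'(\x_{<j}(t),\cdot)$ are $\varepsilon$-perturbations of $\ell$. Whatever Abelard announces, the label words available at that stage are therefore exactly those in $T$. Hence $\phi$ holds $\varepsilon$-robustly if and only if $(\Ss_f,\ell)\models\phi$. Apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition~\ref{prop:margin}}
Let $\phi$ hold with margin $2\gamma$, and take $\varepsilon\le\gamma$ as in the definition of tolerance stability. During the $\varepsilon$-game, Eloise maintains unperturbed runs $\hat\x_j$ that are $\gamma$-close to the runs $\x_j$. At a universal stage she picks $\hat\x_j$ close to Abelard's run. At an existential stage she picks $\hat\x_j$ as a witness for satisfaction with margin, and plays a run of $\Ss_j$ close to it. Both choices are possible because $\Ss$ is an $\varepsilon$-perturbation of itself. The resulting labels $\sigma_j(t)$ satisfy $\hat\x_{\le j}(t)\in N_{2\gamma}(L_j^{-1}(\sigma_j(t)))$, so she wins. Theorem~\ref{thm:main} then gives the certificate.

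For a contraction, take two $\varepsilon$-perturbations and a run of the first. Start the second within $2\varepsilon$ of that run and use the same inputs. The distances satisfy $e_{t+1}\le\lambda e_t+2\varepsilon$, so $e_t\le2\varepsilon/(1-\lambda)$ for all $t$.

Finally, let $\mathcal V_\gamma$ be the set of $f$ for which some $\varepsilon>0$ meets the requirement of tolerance stability for this $\gamma$. It is open by the halving argument used for $\mathcal U$. Apply Lemma~\ref{lem:graph} with a constant labeling and $\theta\le\gamma$. By (a) and (b), a run of one perturbation of $\Ss_g$ follows a path of cells. By (c), any other perturbation has a run through the same cells. Hence $g\in\mathcal V_\gamma$, and $\mathcal V_\gamma$ is dense. Every map in the residual set $\bigcap_{k\ge1}\mathcal V_{1/k}$ is tolerance stable. \qed

\subsection{Proof of Lemma~\ref{lem:sos}}
Evaluating the three expressions on their pieces gives \eqref{eq:c1}--\eqref{eq:c3}. So they yield a polynomial GABC, and $\phi$ holds robustly.

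Conversely, take the certificate of Lemma~\ref{lem:converse}. Its scheme is algebraic, since closures of semialgebraic sets are semialgebraic. Putinar's theorem \cite{Put93} states that, if $g$ includes a ball constraint, a polynomial that is strictly positive on $\{g\ge0\}$ equals a sum of squares plus $\lambda^Tg$, where $\lambda$ is a vector of sums of squares. Apply it to $-\B_{z,K}-\tau$ and $\B_{z,0}-\tau$ on their pieces, and to $-\B_{z',k-\acc(z)}\circ f^p-\tau$ on $\{g\ge0,\ -\B_{z,k}\ge0\}$. These finitely many sets are compact, so one small $\tau>0$ gives strict positivity on all of them. \qed

\subsection{Proof of Corollary~\ref{cor:decide}}
Enumerate the discrete data of certificates of the form in Lemma~\ref{lem:converse}: the size of $Y$, the guides, the memories, $K$, and the degree. Discard guides that reject some word.

The remaining unknowns are finitely many real numbers. They are the points of $Y$, the radius $\eta$, the constant initializations and feedbacks, and the coefficients of the $\B_{z,k}$. The requirements of Definitions~\ref{def:scheme} and~\ref{def:gabc} on these unknowns form a first-order formula over the reals. By the Tarski--Seidenberg decision procedure we can decide whether it has a solution, and compute a real algebraic solution if so. By Lemmas~\ref{lem:sound} and~\ref{lem:converse}, the search succeeds exactly when $\phi$ holds robustly.

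For the second statement, run this search in parallel for $\phi$ and for the prenex form of $\neg\phi$. If $f\in\mathcal U$, the search for the true formula halts, by Theorems~\ref{thm:generic} and~\ref{thm:main}. By soundness, the other search never does. \qed

\end{document}
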